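# SHARP INVEXITY THRESHOLDS FOR A CLASS OF RANDOM VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper studies the invexity of $F=(f_1,\dots,f_k)$ on $R^n$, where $f_i(x)=\frac12\mu\|x\|^2+V_i(x)$ and $\mu>0$. The $V_i$ are independent smooth stationary isotropic Gaussian fields with a fixed covariance profile, scaled so that the limiting spectrum of $V_i''(x)$ is $[-2,2]$. Let $n\to\infty$ with $k/n\to\infty$ and $\log k=o(n)$. Then the following hold with probability tending to one. For $\mu<1$, $F$ is not invex. For $1<\mu<2$, $F$ is invex, but it has no twice differentiable kernel, and no homeomorphism or Riemannian metric makes all its components convex, even near the origin. For $\mu>2$, $F$ is invex with a $C^\infty$ kernel. The first threshold is that of the multiplier criterion of Sach and Phuong, and the second is that of Craven's criterion.

## 1. Introduction

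Let $X=R^n$, $Y=R^k$, and let $Q\subset Y$ be a convex cone with positive polar cone $Q^+$. A differentiable map $F=(f_1,\dots,f_k):X\to Y$ is called *$Q$-invex* if there is a map $\eta:X\times X\to X$, called a *kernel*, such that

$$F(x)-F(u)\in F'(u)\eta(x,u)+Q\qquad(x,u\in X).\tag{1.1}$$

For $Q=R^k_+$ we simply say *invex*. Hanson [10] showed that this property makes Kuhn–Tucker points global solutions. Craven [5], who named it, observed that a convex map remains invex after a change of coordinates.

Sach and Phuong [16, Theorem 3.2] gave second order criteria which do not involve the kernel. Write $L_y=\langle y,F\rangle$. For smooth $F$, their necessary condition and their sufficient condition for local $Q$-invexity at $u$ read, respectively,

$$y\in Q^+\setminus\{0\},\ L_y'(u)=0\ \Longrightarrow\ L_y''(u)\succeq0,\tag{1.2}$$

$$y\in Q^+\setminus\{0\},\ L_y'(u)=0\ \Longrightarrow\ L_y''(u)\succ0.\tag{1.3}$$

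For $Q=R^k_+$, the earlier sufficient condition of Craven (see also [16, Remark 3.2]) asks for symmetric matrices $N_1,\dots,N_n$ with

$$f_i''(u)-\sum_{a=1}^n\partial_af_i(u)N_a\succ0\qquad(i=1,\dots,k).\tag{1.4}$$

Condition (1.4) says that all the Hessians become positive definite at $u$ in suitable coordinates, so it recognises only maps which are locally convex in disguise. Does (1.3) recognise substantially more? The question bears on the scope of the whole theory, which has been criticised for its lack of concrete examples (see [14, 20]). The usual sources of a common kernel are changes of variable and geodesic convexity [5, 15]. Smooth Polyak–Łojasiewicz functions on $R^n$, a much used class of scalar invex functions, have also turned out to be geodesically convex in a suitable metric [4].

We answer this question for a standard model of random nonconvex functions. Fix a finite positive measure $\nu$ on $(0,\infty)$ with finite moments of all orders, and put

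$$K(t)=\int e^{-st}\,\nu(ds),\qquad b=-K'(0).$$

We normalise $\nu$ by $K''(0)=1$. Let $V=(V_1,\dots,V_k)$ consist of independent centred Gaussian fields on $X$ with

$$\mathbb E\,V_i(x)V_i(x')=n^{-1}K\big(\tfrac12\|x-x'\|^2\big).\tag{1.5}$$

Their sample paths are $C^\infty$. For $\mu>0$ let

$$F(x)=\tfrac12\mu\|x\|^2e+V(x).\tag{1.6}$$

Unless otherwise stated, $Q=R^k_+$ and $e=(1,\dots,1)$. We prove that if $n\to\infty$, $k/n\to\infty$ and $\log k=o(n)$, then the following table is valid with probability tending to one.

| Range | Criteria | The map $F$ |
|---|---|---|
| $\mu<1$ | (1.2) fails somewhere | not invex |
| $1<\mu<2$ | (1.3) holds everywhere, (1.4) fails near $0$ | invex, but not convex in any coordinates or metric |
| $\mu>2$ | (1.4) holds everywhere | invex with a $C^\infty$ kernel |

For the first threshold, $k/n\to\infty$ can be weakened to $k\to\infty$.

For $k=1$, the value $\mu=1$ is known from the work of Fyodorov [7] as the point where the *expected* number of critical points stops growing exponentially. Our problem needs three further steps. Above this value, a continuum of Lagrangians $L_y$ must be controlled at once. Below it, a large expectation does not show that a bad critical point is likely to exist; we obtain one from a correlation inequality for the Hessian at the global minimiser. Finally, the second threshold, which has no scalar counterpart, is governed by matrix-valued multipliers.

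Section 2 contains the probabilistic tools and four lemmas. Section 3 establishes the two thresholds, and Section 4 illustrates them. Section 5 shows that restrictions on $k$ are needed and compares the results with earlier work on random landscapes.

## 2. Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$-norm, and $B(0,R)$ for the closed ball of radius $R$. A symmetric matrix $H$ has quadratic form $H[v,v]$ and absolute value $|H|$. For a bounded set $T\subset Y$ put

$$r(T)=\sup_{y\in T}\|y\|,\qquad w(T)=\mathbb E\sup_{y\in T}|\langle y,\xi\rangle|,$$

where $\xi$ is a standard Gaussian vector.

Positive constants $c,C$ may change from line to line. They depend only on $K$, $\mu$ and tolerances already chosen, never on $n$ or $k$. An event is *overwhelmingly likely* if its probability is at least $1-e^{-cn}$ for all $n\geqslant C$.

Where a general cone is allowed, $Q\neq Y$ is closed and convex and $e\in\operatorname{int}Q$. Multipliers are normalised to lie in the compact convex set

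$$\Lambda=\{y\in Q^+:\langle y,e\rangle=1\}.$$

In the standard case $\Lambda$ is the unit simplex, $r(\Lambda)=1$ and $w(\Lambda)\leqslant\sqrt{2\log 2k}$.

Write $yV=\sum y_iV_i$. Let $U$ be a single field with covariance (1.5), and let $g_m(x)=\frac12m\|x\|^2+U(x)$. For $y\in\Lambda$, the function $L_y/\|y\|$ has the law of $g_m$ with $m=\mu/\|y\|$. If $y\perp z$, then $yV$ and $zV$ are independent.

Besides Gaussian concentration and the Sudakov–Fernique comparison [18], we use the following facts.

**1.** The gradient $U'(x)$ has law $N(0,bI/n)$ and is independent of $U''(x)$. The latter has the law of $G+n^{-1/2}\zeta I$. Here $\zeta$ is standard normal, and $G$ is an independent matrix from the Gaussian orthogonal ensemble with $\mathbb EG_{ij}^2=(1+\delta_{ij})/n$. This follows by differentiating (1.5).

**2.** (See [1, 6].) We have $\mathbb P(\|G\|>2+t)\leqslant2e^{-nt^2/4}$ for $t>0$. If $\psi$ is $M$-Lipschitz for the Frobenius norm, then
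$$\mathbb E\exp\big(p(\psi(G)-\mathbb E\psi(G))\big)\leqslant\exp(p^2M^2/n).$$
If $\varphi:R\to R$ is $M$-Lipschitz, then so is $G\mapsto\varphi(G)$, and $\operatorname{tr}\varphi(G)$ is $M\sqrt n$-Lipschitz. Uniformly over such $\varphi$, the mean of $n^{-1}\operatorname{tr}\varphi(G)$ tends to $\int\varphi\,d\gamma$, where $\gamma$ is the semicircle law on $[-2,2]$.

**3.** The even $C^1$ function $\Phi(t)=\int\log|t+\lambda|\,\gamma(d\lambda)$ equals $t^2/4-1/2$ for $|t|\leqslant2$, and $\Phi(m+1/m)=\log m+1/(2m^2)$ for $m\geqslant1$. Hence $\Phi''\leqslant1/2$, $\Phi'(m+1/m)=1/m$, and

$$\Phi(t)-\tfrac12(t-m)^2\leqslant\log m-\tfrac14(t-m-1/m)^2\qquad(m\geqslant1).\tag{2.1}$$

Put $D_\kappa(H)=\det(|H|+2\kappa I)$. Fact 2, applied to $\varphi=\log(|t+\cdot|+2\kappa)$, gives

$$\big(\mathbb E D_\kappa(tI+G)^2\big)^{1/2}\leqslant\exp\big(n\Phi(t)+n\omega(\kappa)\big)\tag{2.2}$$

for all $t$ and all $n\geqslant n_0(\kappa)$. Since $\gamma$ has a bounded density, we can take $\omega(\kappa)\to0$ as $\kappa\downarrow0$.

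**4.** (Tilt symmetry; compare [17].) Subtracting $\langle h,x\rangle$ from all the $L_y$, $y\in\Lambda$, has the same effect on their joint law as translating $x$ by $h/\mu$ and adding a constant. This follows from stationarity by completing the square. Consider a property unaffected by translations and additive constants. If it holds almost surely for almost every $h$, then it holds almost surely for $h=0$. The same applies to $g_m$.

**5.** (FKG inequality [12].) Let a probability density on $(0,\infty)^n$ be a product of functions of one variable, factors $(\lambda_j-\lambda_i)_+$, and factors $\exp(a\lambda_i\lambda_j)$ with $a\geqslant0$. Then a nondecreasing function and a nonincreasing function are nonpositively correlated.

**6.** (Inequalities of Sudakov, Chevet and Gordon [6, 18].) A bounded set $T$ contains a $\rho$-net with at most $\exp(Cw(T)^2/\rho^2)$ points. If $\xi^1,\dots,\xi^k$ are independent copies of a centred Gaussian process $(\xi_a)$, then
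$$\mathbb E\sup_{y\in T,\,a}\Big|\sum_iy_i\xi^i_a\Big|\leqslant C\Big(r(T)\,\mathbb E\sup_a|\xi_a|+w(T)\sup_a(\mathbb E\xi_a^2)^{1/2}\Big).$$
A $k\times n$ matrix $A$ with independent standard normal entries satisfies
$$\mathbb E\min_{\|v\|=1}\|Av\|_1\geqslant k\sqrt{2/\pi}-\sqrt{kn}.$$

The first lemma is deterministic. A *matrix multiplier* at $u$ is a family of positive semidefinite matrices $S_1,\dots,S_k$, not all zero, with $\sum_i\partial_af_i(u)S_i=0$ for every $a$.

**Lemma 2.1.** *Let $F$ be $C^\infty$, and let $L_y$ be coercive for each $y\in\Lambda$.*

1. *For a general cone, if (1.3) holds everywhere, then each $L_y$ has exactly one critical point and $F$ is $Q$-invex.*
2. *For $Q=R^k_+$, condition (1.4) holds at $u$ if and only if $\sum_i\operatorname{tr}(S_if_i''(u))>0$ for every matrix multiplier at $u$.*
3. *For $Q=R^k_+$, if (1.4) holds everywhere, then $F$ has a $C^\infty$ kernel on $X\times X$, and around each point there are coordinates in which all the $f_i$ are strongly convex.*

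PROOF: 1. Suppose that all critical points of a coercive function are nondegenerate minima. Their basins under the negative gradient flow partition $X$ into open sets, so there is only one. It follows that

$$F(x)-F(u)\in F'(u)X+\operatorname{int}Q\qquad(x\neq u).\tag{2.3}$$

Indeed, otherwise separation gives $y\in\Lambda$ with $L_y'(u)=0$ and $L_y(x)\leqslant L_y(u)$, whereas $u$ is the unique minimiser of $L_y$.

2. Pairing (1.4) with a matrix multiplier gives the inequality. If (1.4) has no solution, its left-hand sides form an affine space which misses the open cone of positive definite $k$-tuples. A separating functional is a matrix multiplier violating the inequality.

3. Condition (1.4) implies (1.3), so (2.3) holds. Near a pair $(x,u)$ with $x\ne u$, a constant $\eta$ therefore satisfies (1.1). Let $N$ solve (1.4) at $u_0$, and write $N[h,h]=(N_a[h,h])_a$. By Taylor's formula, $\eta=x-u+\frac12N[x-u,x-u]$ satisfies (1.1) near $(u_0,u_0)$. As (1.1) is a convex condition on $\eta$, a partition of unity joins these local kernels. The coordinates are given by $x=u_0+z-\frac12N[z,z]$. ∎

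Put $\ell(x)=\sqrt{\log(3+\|x\|)}$ and
$$\Theta(T)=\sup\big\{\|D^j(yV)(x)\|/\ell(x):\ y\in T,\ x\in X,\ 0\leqslant j\leqslant3\big\}.$$

**Lemma 2.2.** *For $t\geqslant1$, with probability at least $1-e^{-t^2n}$,*
$$\Theta(T)\leqslant C\big(t\,r(T)+w(T)/\sqrt n\big).$$

PROOF: Consider the process $D^jU(x)[v_1,\dots,v_j]$, with $x$ and the $v_i$ in the unit ball. Its standard deviations are at most $C/\sqrt n$. Those of its increments are at most $C/\sqrt n$ times the Euclidean distance between the indices. Comparison with a linear process shows that its expected supremum is at most $C$.

By Chevet's inequality and concentration, the supremum of $\|D^j(yV)(x)\|$ over $y\in T$, $j\leqslant3$ and any given unit ball exceeds $C((1+s)r(T)+w(T)/\sqrt n)$ with probability at most $e^{-s^2n}$. For $p=0,1,\dots$, cover $B(0,2^p)$ by $e^{(p+2)n}$ unit balls and take $s^2=t^2+2p+3$. A union bound finishes the proof. ∎

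In particular, the functions $L_y$ and $g_m$ are almost surely coercive. Almost every linear tilt of $g_m$ is a Morse function, by Sard's theorem. Almost every tilt also has a unique minimiser, because the minimum value is concave in $h$ and so almost everywhere differentiable. By Fact 4, *$g_m$ itself is almost surely a Morse function with a unique global minimiser.*

**Lemma 2.3.** *For each $\varepsilon>0$ there is $\delta>0$ such that the following is overwhelmingly likely, uniformly in $m\geqslant1$: every $x$ with $\|g_m'(x)\|\leqslant\delta$ satisfies*

$$g_m''(x)\succeq(m+1/m-2-\varepsilon)I,\qquad\|U'(x)\|\geqslant\sqrt b/2.\tag{2.4}$$

PROOF: Write $g=g_m$ and $t_*=m+1/m$. By Lemma 2.2 there are constants $R,M$ such that, outside an event of probability $e^{-n}$, all points with $\|g'\|\leqslant1$ lie in $B(0,R)$, and $\|U''\|,\|U'''\|\leqslant M$ on $B(0,R+1)$. Assume these bounds. For $\kappa\in(0,1)$, to be fixed below, choose $\tau\in(0,\kappa)$ with
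$$M\tau/\kappa\leqslant\min\{\kappa^2,\varepsilon/2,\sqrt b/4\},$$
and put $\delta=\kappa\tau/2$. Call $z$ *bad* if the least eigenvalue of $g''(z)$ is at most $t_*-2-\varepsilon/2$, or if $\|U'(z)\|\leqslant3\sqrt b/4$.

Suppose that $\|g'(x)\|\leqslant\delta$ and (2.4) fails. Let $H=g''(x)$, and consider the ellipsoid of points $z=x+h$ with $\|(|H|+\kappa I)h\|\leqslant\tau$. On it $\|h\|\leqslant\tau/\kappa$. Hence every such $z$ is bad, and
$$\|g'(z)\|\leqslant\delta+\tau+\tfrac12M\tau^2/\kappa^2\leqslant(1+\kappa)\tau.$$
The eigenvalues of $g''(z)$ are within $\kappa$ of those of $H$, so $D_\kappa(g''(z))\geqslant\det(|H|+\kappa I)$. Integration over the ellipsoid gives

$$\int\mathbf 1\{z\text{ bad},\ \|g'(z)\|\leqslant(1+\kappa)\tau\}\,D_\kappa(g''(z))\,dz\geqslant\operatorname{vol}B(0,\tau).\tag{2.5}$$

We have $g'(z)=mz+U'(z)$, and the law of $(U'(z),U''(z))$ does not depend on $z$. By Fubini's theorem and Markov's inequality, (2.5) has probability at most
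$$(1+\kappa)^nm^{-n}\,\mathbb E\big[D_\kappa(g''(0))\mathbf 1\{0\text{ bad}\}\big].$$
Write $g''(0)=tI+G$ with $t\sim N(m,1/n)$, and condition on $t$. By the Cauchy–Schwarz inequality, (2.2) and (2.1), the last expression is at most

$$e^{n(\kappa+\omega(\kappa))}\int\sqrt n\,e^{-n(t-t_*)^2/4}\,\mathbb P(0\text{ bad}\mid t)^{1/2}\,dt.$$

For $t\geqslant t_*-\varepsilon/4$ the conditional probability is exponentially small, by Facts 1 and 2. For other $t$ the Gaussian factor is. Thus for large $n$ the integral is at most $e^{-c_0n}$, where $c_0$ depends only on $\varepsilon$. It remains to fix $\kappa$ with $\kappa+\omega(\kappa)<c_0/2$. ∎

The last lemma is the key to the range $\mu<1$.

**Lemma 2.4.** *Let $x_*$ be the global minimiser of $g_m$. Uniformly for $m$ in compact subsets of $(0,1)$,*
$$n^{-1}\,\mathbb E\operatorname{tr}\big(g_m''(x_*)^{-1}\big)\leqslant2-m+o(1)\qquad(n\to\infty).$$

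PROOF: Write $g=g_m$. Let $\Gamma$ be the set of $x$ such that
$$\tfrac12m\|z\|^2+U(x+z)-U(x)-U'(x)z\geqslant0\qquad\text{for all }z.$$
The points of $\Gamma$ with $g'(x)=h$ are exactly the minimisers of $g-\langle h,\cdot\rangle$. For almost every $h$ there is just one, say $x_h$. For a Borel function $\varphi\geqslant0$ and a probability density $\psi$ on $X$, the area formula gives
$$\int_\Gamma\varphi(g''(x))\,\psi(g'(x))\det g''(x)\,dx=\int\varphi(g''(x_h))\,\psi(h)\,dh.$$
Take expectations, using stationarity on the left and Fact 4 on the right. The result is

$$\mathbb E\,\varphi(g''(x_*))=m^{-n}\,\mathbb E\big[\varphi(H)\,q(H)\det H\ \mathbf 1\{H\succ0\}\big],\tag{2.6}$$

where $H=g''(0)$ and $q(H)=\mathbb P(0\in\Gamma\mid H)$.

We claim that $q$ is nondecreasing in the semidefinite order. Gaussian regression gives
$$U(z)-U(0)-U'(0)z=\operatorname{tr}\big(P(z)U''(0)\big)+\widehat U(z),$$
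with $\widehat U$ independent of $U''(0)$. Put $\tau=\|z\|^2/2$. The covariance of the left side with $U''(0)$ is
$$n^{-1}\big(K''(\tau)zz^T+(K'(\tau)-K'(0))I\big),$$
and the covariance operator of $U''(0)$ is $P\mapsto n^{-1}(2P+(\operatorname{tr}P)I)$. Therefore
$$P(z)=\tfrac12K''(\tau)zz^T+\frac{K'(\tau)-K'(0)-\tau K''(\tau)}{n+2}\,I.$$
Since $K''$ is positive and decreasing, $P(z)\succeq0$. This proves the claim. By isotropy, $q$ depends only on the eigenvalues of $H$.

Let $Z_n(m)=\mathbb E[\det H\ \mathbf 1\{H\succ0\}]$, and weight the law of $H$ by $\det H\ \mathbf 1\{H\succ0\}/Z_n(m)$. The ordered eigenvalues then have a density on $(0,\infty)^n$ proportional to
$$\prod_i\lambda_i\prod_{i<j}(\lambda_j-\lambda_i)_+\ \exp\Big(-\frac n4\sum_i(\lambda_i-m)^2+\frac{n}{4(n+2)}\Big(\sum_i(\lambda_i-m)\Big)^2\Big).$$
Fact 5 applies to this density. By (2.6), the eigenvalue law of $g''(x_*)$ is obtained by weighting it further with the nondecreasing function $q$. As $\sum1/\lambda_i$ is decreasing,

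$$\mathbb E\operatorname{tr}\big(g''(x_*)^{-1}\big)\leqslant\frac{\mathbb E[\operatorname{tr}(H^{-1})\det H\ \mathbf 1\{H\succ0\}]}{Z_n(m)}=\frac{d}{dm}\log Z_n(m).\tag{2.7}$$

For $0<m<1$ we have the known limit [9]

$$n^{-1}\log Z_n(m)\to\max_{t\geqslant2}\big(\Phi(t)-\tfrac12(t-m)^2\big)=\tfrac12-\tfrac12(2-m)^2.\tag{2.8}$$

To check it, write $H=tI+G$ as before. For $t\leqslant2-\varepsilon$, Fact 2 gives $\mathbb P(tI+G\succ0)\leqslant e^{-cn^2}$. Together with (2.2), this yields the upper bound. For the lower bound, restrict $t$ to $[2+\varepsilon,2+2\varepsilon]$. There, with probability tending to one, $tI+G\succ0$ and $\det(tI+G)\geqslant e^{n\Phi(2)}$.

Finally, $\det H\ \mathbf 1\{H\succ0\}$ is log-concave, so $\log Z_n$ is concave by Prékopa's theorem. Hence the derivatives in (2.8) converge locally uniformly to $2-m$, and (2.7) gives the result. ∎

## 3. Invexity thresholds

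From now on $F$ is the random map (1.6).

**Theorem 3.1.**

1. *Let $0<\mu<1$ and $Q=R^k_+$. For all large $n$ and all $k\geqslant2$, the probability that (1.2) holds everywhere is at most $e^{-ck}$. The same bound holds for the probability that $F$ is invex.*

2. *Let $\mu>1$ and $0<\varepsilon<(\mu-1)^2/\mu$. There is $c>0$ such that, for any cone with $r(\Lambda)\leqslant1$ and $w(\Lambda)\leqslant c\sqrt n$, it is overwhelmingly likely that*
$$y\in\Lambda,\ L_y'(x)=0\ \Longrightarrow\ L_y''(x)\succeq\Big(\frac{(\mu-\|y\|)^2}{\mu}-\varepsilon\Big)I.\tag{3.1}$$
*On this event (1.3) holds everywhere and $F$ is $Q$-invex. In particular, this applies to $Q=R^k_+$ with $k\leqslant e^{c'n}$, for some $c'>0$.*

PROOF:

1. *Sufficiency (part 2).* Let $\delta\leqslant 1$ be given by Lemma 2.3 for the tolerance $\varepsilon/2$. Fix a small $\rho>0$ and a $\rho$-net $\mathcal N\subset\Lambda$ as in Fact 6. If $c$ is small enough in terms of $\rho$ and $\varepsilon$, then Lemmas 2.2 and 2.3 and a union bound make the following overwhelmingly likely:

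- $\Theta(\Lambda)\leqslant C$ and $\Theta\big((\Lambda-\Lambda)\cap B(0,\rho)\big)\leqslant C\rho$;
- for every $\bar y\in\mathcal N$, we have $\Theta(\{\bar y\})\leqslant C\|\bar y\|$, and $L_{\bar y}/\|\bar y\|$ satisfies the conclusion of Lemma 2.3.

Here $C$ does not depend on $\rho$. The first bound confines all critical points of all $L_y$ to a fixed ball $B(0,R)$.

Let $L_y'(x)=0$, and take $\bar y\in\mathcal N$ within $\rho$ of $y$. Then
$$\|L_{\bar y}'(x)\|\leqslant C_1\rho,\qquad\|L_y''(x)-L_{\bar y}''(x)\|\leqslant C_1\rho.$$
If $\|\bar y\|\geqslant C_1\rho/\delta$, Lemma 2.3 with $m=\mu/\|\bar y\|$ gives
$$L_{\bar y}''(x)\succeq\big((\mu-\|\bar y\|)^2/\mu-\varepsilon/2\big)I.$$
Otherwise the bound on $\Theta(\{\bar y\})$ gives $L_{\bar y}''(x)\succeq(\mu-C\rho/\delta)I$. In both cases (3.1) follows for every sufficiently small $\rho$. Lemma 2.1 now shows that $F$ is $Q$-invex.

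2. *Necessity (part 1).* Invexity implies (1.2) everywhere, since it makes every critical point of $L_y$ a minimiser. Condition (1.2) passes to subfamilies of the components, and disjoint pairs of components are independent. So it suffices to show that, for $k=2$, it fails somewhere with probability at least $c$.

For $0\leqslant s\leqslant s_0=(1-\mu)/2$ put
$$L_s=(1-s)f_1+sf_2,\qquad W=V_2-V_1,\qquad\sigma=\sqrt{(1-s)^2+s^2}\geqslant\tfrac12(1+\mu).$$
For each $s$ we can write $L_s=\frac12\mu\|x\|^2+\sigma U$ and $W=aU+\sigma^{-1}\widetilde U$, where $a=(2s-1)/\sigma$ and $\widetilde U$ is an independent copy of $U$. Let $x_s$ be the global minimiser of $L_s$, let $H_s=L_s''(x_s)$, and define
$$T=W(x_0)-W(x_{s_0}),\qquad T_0=\int_0^{s_0}H_s^{-1}[W'(x_s),W'(x_s)]\,ds\geqslant0.$$
Thus $T$ is the total decrease of $W(x_s)$, and $T_0$ is the part due to smooth motion of $x_s$. We show that $T\leqslant T_0$ under (1.2), and that nevertheless $\mathbb ET\geqslant\mathbb ET_0+c$.

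*Step 1.* Let $\mathcal C=\{(s,x):0\leqslant s\leqslant s_0,\ L_s'(x)=0\}$. Almost every $h$ is a regular value of $(s,x)\mapsto L_s'(x)$. The set where $\det L_s''(x)=0$ is almost surely Lebesgue null. By the coarea formula, it meets almost every level curve of this map in a set of length zero. By Fact 4, both statements hold almost surely for the level $h=0$. Also, almost surely, $L_s$ is a Morse function for $s=0$, for $s=s_0$ and for almost every $s$. Thus $\mathcal C$ is a compact one-dimensional manifold whose boundary consists of its points over $0$ and $s_0$.

Suppose that (1.2) holds everywhere. Whenever $L_s$ is a Morse function, its critical points are nondegenerate minima, so $x_s$ is the only one. Hence $\mathcal C$ has exactly two boundary points, and it contains an arc joining them. Outside a set of length zero, $\mathcal C$ is locally a graph with $dx/ds=-L_s''(x)^{-1}W'(x)$. Consequently

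$$T\leqslant\int_{\mathcal C}|dW|=T_0.\tag{3.2}$$

*Step 2.* Fix $s$, and put $\chi=n^{-1}\mathbb E\operatorname{tr}H_s^{-1}$. Lemma 2.4 with $m=\mu/\sigma$ gives, for large $n$ and uniformly in $s$,

$$\frac1\mu-\chi\geqslant\frac1\mu-\frac1\sigma\Big(2-\frac\mu\sigma\Big)-o(1)=\frac{(\sigma-\mu)^2}{\mu\sigma^2}-o(1)\geqslant c.\tag{3.3}$$

Keep $n$ fixed. For $\beta\geqslant1$, let $\mathsf E_\beta$ and $\operatorname{Var}_\beta$ refer to independent points $x,x'$ drawn from the density proportional to $e^{-\beta L_s}$. Integration by parts gives $\mathsf E_\beta\langle x,L_s'(x)\rangle=n/\beta$. Hence $\mathsf E_\beta\|x\|^2$ is bounded by a polynomial in $\Theta=\Theta(\Lambda)$, uniformly in $\beta$, in $s$ and under bounded tilts. This justifies the differentiations under the expectation, and the dominated convergence, used below.

Choose a constant $R$ with $\mathbb P(\|x_s\|\geqslant R)\leqslant e^{-n}$. Let $\pi$ be the projection onto $B(0,R)$, and put $\Psi(x)=2\pi(x)-x$. This map is nonexpansive and is the identity on the ball. By Fact 4, tilting $L_s$ by $h$ turns $\mathbb E\,\mathsf E_\beta\Psi(x)$ into $\mathbb E\,\mathsf E_\beta\Psi(x+h/\mu)$. Differentiating at $h=0$ and taking the trace, we get

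$$\frac\beta2\,\mathbb E\,\mathsf E_\beta\langle x-x',\Psi(x)-\Psi(x')\rangle=\frac1\mu\,\mathbb E\,\mathsf E_\beta\operatorname{div}\Psi.\tag{3.4}$$

As $\beta\to\infty$, the lower limit of the right side is at least $n(1-2e^{-n})/\mu$.

Put $\kappa=-K'(8R^2)\in(0,b)$ and $d=\|x-x'\|$, and let
$$\Delta=K(0)-K(d^2/2)-\tfrac12\kappa\langle x-x',\Psi(x)-\Psi(x')\rangle.$$
The inner product is at most $\min\{d^2,4Rd-d^2\}$, and $K(0)-K(d^2/2)\geqslant\kappa d^2/2$ for $d\leqslant4R$. So $\Delta\geqslant0$ everywhere, and $\Delta\geqslant(b-\kappa)d^2/2-O(d^4)$.

By Laplace's method, $\sqrt\beta(x-x_s)$ converges in law to $N(0,H_s^{-1})$. Fatou's lemma gives
$$\liminf_{\beta\to\infty}\beta\,\mathsf E_\beta\Delta\geqslant(b-\kappa)\operatorname{tr}H_s^{-1},\qquad\liminf_{\beta\to\infty}\beta\operatorname{Var}_\beta U\geqslant H_s^{-1}[U'(x_s),U'(x_s)].$$
The first inequality, with (3.4) and (3.3), yields for large $n$

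$$\liminf_{\beta\to\infty}\frac\beta n\,\mathbb E\,\mathsf E_\beta\big(K(0)-K(d^2/2)\big)\geqslant(b-\kappa)\chi+\frac\kappa\mu(1-2e^{-n})\geqslant b\chi+c.\tag{3.5}$$

Since $\widetilde U$ is independent of $L_s$,
$$\mathbb E\operatorname{Var}_\beta W=a^2\,\mathbb E\operatorname{Var}_\beta U+\sigma^{-2}n^{-1}\,\mathbb E\,\mathsf E_\beta\big(K(0)-K(d^2/2)\big),$$
$$\mathbb EH_s^{-1}[W'(x_s),W'(x_s)]=a^2\,\mathbb EH_s^{-1}[U'(x_s),U'(x_s)]+\sigma^{-2}b\chi.$$
As $\sigma\leqslant1$, we conclude that

$$\liminf_{\beta\to\infty}\beta\,\mathbb E\operatorname{Var}_\beta W\geqslant\mathbb EH_s^{-1}[W'(x_s),W'(x_s)]+c.\tag{3.6}$$

*Step 3.* We have $\frac{d}{ds}\mathsf E_\beta W=-\beta\operatorname{Var}_\beta W$. Integrate over $[0,s_0]$, take expectations, and let $\beta\to\infty$. By (3.6) and Fatou's lemma, $\mathbb ET\geqslant\mathbb ET_0+cs_0$.

From $\mu\|x_s\|\leqslant\Theta\ell(x_s)$ and $\ell(x)^2\leqslant2+\|x\|$ we get $|T|\leqslant4\Theta(2+\Theta/\mu)$. Thus $\mathbb ET^2\leqslant C$ by Lemma 2.2. If $\mathcal E$ is the event that (1.2) fails somewhere, then (3.2) gives
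$$cs_0\leqslant\mathbb E(T-T_0)\leqslant\mathbb E\big[|T|\mathbf 1_{\mathcal E}\big]\leqslant C\,\mathbb P(\mathcal E)^{1/2}.$$
So $\mathbb P(\mathcal E)$ is bounded below, as required. ∎

**Remark 3.1.** For bounded $k\geqslant2$, part 1 shows only that the probability of invexity stays away from one. It makes no assertion for $k=1$.

**Theorem 3.2.** *Let $Q=R^k_+$.*

1. *Let $0<\mu<2$. There are $C,c>0$ such that, for $Cn\leqslant k\leqslant e^{cn}$, the following is overwhelmingly likely. For every $u$ in some neighbourhood of $0$, the system (1.4) has no solution, even with $\succeq$ in place of $\succ$. Moreover:*

   (a) *for such $u$, no map $\eta(\cdot,u)$ satisfying (1.1) near $u$ is twice differentiable at $u$;*

   (b) *no smooth Riemannian metric or affine connection near $0$ makes all the $f_i$ geodesically convex;*

   (c) *no homeomorphism $\phi$ of an open convex subset of $R^n$ onto a neighbourhood of $0$ makes all the $f_i\circ\phi$ convex.*

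2. *Let $\mu>2$. There is $c>0$ such that, for $k\leqslant e^{cn}$, it is overwhelmingly likely that (1.4) holds everywhere. Then $F$ has a $C^\infty$ kernel, and its components are strongly convex in suitable coordinates around each point.*

PROOF:

1. *Sufficiency (part 2).* Fix $\varepsilon\in(0,1/4)$ with $6\varepsilon<\mu-2$. We work on the event in the proof of Theorem 3.1(2). Each $L_y$ then has a unique critical point $x(y)\in B(0,R)$, and $\|V_i''\|,\|V_i'''\|\leqslant M$ on that ball for all $i$. We claim that, for a suitable constant integer $J\geqslant\varepsilon^{-2}$ and small $c$, the following statements are also overwhelmingly likely.

(i) At each $x\in B(0,R)$, the inequality $V_i''(x)\succeq-(2+\varepsilon)I$ fails for at most $J$ indices $i$.

(ii) If $x\in B(0,R)$, $\|z\|_1\leqslant1$ and $\|z\|\leqslant J^{-1/2}$, then $\|(zV)''(x)\|\leqslant\varepsilon$.

(iii) If $y,y'\in\Lambda$ and $x(y)=x(y')$, then $\|y-y'\|\leqslant\varepsilon_1:=\varepsilon/(2JM)$.

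For (i), take an $\varepsilon/(2M)$-net of $B(0,R)$ with at most $e^{C_2n}$ points. At a given point, $V_i''\succeq-(2+\varepsilon/2)I$ fails with probability at most $e^{-c_2n}$, independently for different $i$. The probability of $J$ failures at some net point is at most $e^{C_2n}(ke^{-c_2n})^J$. This is at most $e^{-n}$ if $c\leqslant c_2/2$ and $J$ is large. Statement (ii) follows from Lemma 2.2, after increasing $J$ and decreasing $c$.

For (iii), let $\bar y,\bar y'$ belong to the $\rho$-net $\mathcal N$. Write $\bar y'-\bar y=\alpha\bar y/\|\bar y\|+z$ with $z\perp\bar y$. Then
$$L_{\bar y'}'(x(\bar y))=\alpha p+\|z\|p',$$
where $p$ is the gradient of $\bar yV/\|\bar y\|$ at $x(\bar y)$, and $p'\sim N(0,bI/n)$ is independent of $L_{\bar y}$. By (2.4), $\|p\|\geqslant\sqrt b/2$. It is overwhelmingly likely that $\|p'\|\geqslant\sqrt b/2$ and $|\langle p,p'\rangle|\leqslant\frac12\|p\|\|p'\|$. In that case

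$$\|L_{\bar y'}'(x(\bar y))\|^2\geqslant b\|\bar y'-\bar y\|^2/8.\tag{3.7}$$

For small $c$, a union bound gives (3.7) for all pairs of net points.

By (3.1), the Hessians $L_y''(x(y))$ are at least $I/4$. Apply the implicit function theorem along the segment from $y$ to a nearest net point $\bar y$. The bound $\Theta((\Lambda-\Lambda)\cap B(0,\rho))\leqslant C\rho$ gives $\|x(y)-x(\bar y)\|\leqslant C\rho$. If $x(y)=x(y')$, it follows that $\|x(\bar y)-x(\bar y')\|\leqslant C\rho$, and hence that $\|L_{\bar y'}'(x(\bar y))\|\leqslant C\rho$. By (3.7), $\|y-y'\|\leqslant C\rho$. Taking $\rho$ small, and then $c$ small, proves (iii).

Now let $(S_i)$ be a matrix multiplier at a point $x$, scaled so that $S=\sum S_i$ has trace one. Put $y_i=\operatorname{tr}S_i$. Then $y\in\Lambda$ and $x=x(y)$. Whenever $S[v,v]>0$, the vector $y'$ with entries $S_i[v,v]/S[v,v]$ also lies in $\Lambda$ and satisfies $x(y')=x$. By (iii),
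$$|(S_i-y_iS)[v,v]|\leqslant\varepsilon_1S[v,v]\qquad(v\in X).$$
Summing over an eigenbasis of $S_i-y_iS$ shows that its trace norm is at most $\varepsilon_1$.

Let $E$ consist of the exceptional indices in (i) and those with $y_i>1/J$, so that $|E|\leqslant2J$. Put $\theta=\sum_{i\in E}y_i$. The part $z$ of $y$ outside $E$ satisfies the hypotheses of (ii), and $\|y\|\leqslant\theta+\varepsilon$. By (3.1), $L_y''(x)\succeq(\mu-2\theta-3\varepsilon)I$. Therefore
$$\begin{aligned}\sum_i\operatorname{tr}(S_if_i''(x))&\geqslant\operatorname{tr}\Big(S\big(L_y''(x)-(zV)''(x)\big)\Big)-2JM\varepsilon_1-(2+\varepsilon)(1-\theta)\\&\geqslant\mu-2\theta-5\varepsilon-(2+\varepsilon)(1-\theta)\\&\geqslant\mu-2-6\varepsilon>0.\end{aligned}$$
Lemma 2.1 completes the proof of part 2.

2. *Necessity (part 1).* We construct a matrix multiplier at $0$ with

$$S_i\succ0\quad(i=1,\dots,k),\qquad\sum_i\operatorname{tr}(S_if_i''(0))<0.\tag{3.8}$$

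By Fact 1, $A=\sqrt{n/b}\,F'(0)$ has independent standard normal entries. It is independent of the Hessians $f_i''(0)=(\mu+n^{-1/2}\zeta_i)I+G_i$. Let $64n\leqslant k\leqslant e^{cn}$. By Fact 6 and concentration, it is overwhelmingly likely that every row of $A$ has norm at most $2\sqrt n$, and that
$$\|Av\|_1\geqslant\tfrac12k\|v\|\quad(v\in X),\qquad\|A^Te\|\leqslant2\sqrt{kn}\leqslant k/4.$$
Fix such an $A$. The convex set $A^T[-\frac12,\frac12]^k$ has support function $\frac12\|Av\|_1$, so it contains $-A^Te$. Hence $A^Ty=0$ for some $y\in[\frac12,\frac32]^k$.

Let $\Pi$ be the orthogonal projection of $Y$ onto the range of $A$. The least singular value of $A$ is at least $\sqrt k/2$, so
$$\sum_j\Pi_{ij}^2=\Pi_{ii}\leqslant16n/k.$$

Since $\mu<2$, there is a Lipschitz function $\varphi$, bounded above and below by positive constants, with $\int(\mu+\lambda)\varphi(\lambda)\,\gamma(d\lambda)=-3$. Put
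$$R_i=\sum_j\Pi_{ij}\,y_j\,\varphi(G_j),\qquad S_i=y_i\varphi(G_i)-R_i.$$
As $A^T\Pi=A^T$, we have $\sum_iA_{ia}S_i=0$ for every $a$.

Since $\Pi y=0$, each $R_i$ has mean zero given $A$. For a unit vector $v$, the variable $R_i[v,v]$ is a $C\sqrt{n/k}$-Lipschitz function of $(G_1,\dots,G_k)$. Concentration and a $\frac14$-net of the sphere give $\|R_i\|\leqslant C\sqrt{n/k}$, except with probability $e^{-n}$. By Fact 2 and a union bound, it is overwhelmingly likely that for all $i$ this estimate holds together with
$$\|f_i''(0)\|\leqslant5,\qquad n^{-1}\operatorname{tr}\big(\varphi(G_i)f_i''(0)\big)\leqslant-2.$$
If $k/n$ exceeds a large enough constant, then $S_i\succ0$ and
$$n^{-1}\operatorname{tr}(S_if_i''(0))\leqslant-1+5C\sqrt{n/k}<0.$$
This proves (3.8).

The matrix $F'(u)$ has rank $n$ for $u$ near $0$. Projecting $(S_i)$ entry by entry onto the null space of $F'(u)^T$ gives, by continuity, a matrix multiplier at $u$ with the same strict inequalities. Pairing with it shows that (1.4) has no solution at $u$, even with $\succeq$.

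(a) Setting $x=u$ in (1.1) gives $F'(u)\eta(u,u)\in-R^k_+$. The multiplier $(\operatorname{tr}S_i)$ is strictly positive, so $F'(u)\eta(u,u)=0$. Each function $f_i-f_i(u)-f_i'(u)\eta(\cdot,u)$ therefore has a local minimum at $u$. If $\eta(\cdot,u)$ were twice differentiable there, the Hessians of its components would solve (1.4) with $\succeq$.

(b) The symmetrised Christoffel symbols at $0$ would solve (1.4) with $\succeq$.

(c) Being an immersion at $0$, the map $F$ has a smooth local left inverse. So near $\phi^{-1}(0)$, the map $\phi$ is a smooth function of the convex functions $f_i\circ\phi$. It is therefore locally Lipschitz, and by Alexandrov's theorem it has a second order expansion almost everywhere.

A Lipschitz map sends null sets, and the set where its derivative is singular, to null sets. As $\phi$ is open, there is a point $z$, with $u=\phi(z)$ as close to $0$ as we wish, at which the expansion exists and $\phi'(z)$ is invertible. Convexity gives
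$$f_i''(u)[\phi'(z)h,\phi'(z)h]+f_i'(u)\phi''(z)[h,h]\geqslant0\qquad(h\in X).$$
Substituting $v=\phi'(z)h$ produces a solution of (1.4) with $\succeq$ at $u$, a contradiction. ∎

**Corollary 3.1.** *Let $Q=R^k_+$, fix $\mu\notin\{1,2\}$, and let $n\to\infty$ with $\log k=o(n)$.*

1. *If $k\to\infty$, the probability that $F$ is invex tends to $0$ for $\mu<1$ and to $1$ for $\mu>1$.*
2. *If $k/n\to\infty$, the probability that $F$ has a $C^2$ kernel tends to $0$ for $\mu<2$ and to $1$ for $\mu>2$.*

**Remark 3.2.** For $\mu>2$ the convexifying coordinates are local. We do not claim that they can be chosen globally, or that a convexifying Riemannian metric exists on all of $X$.

## 4. Examples

The first example lies between the two thresholds. The second concerns a cone which is not polyhedral.

**Example 4.1.** Take $K(t)=e^{-t}$, $\mu=3/2$ and $k=n^2$. Explicitly,
$$f_i(x)=\tfrac34\|x\|^2+n^{-1/2}e^{-\|x\|^2/2}\sum_\alpha\zeta_{i,\alpha}\frac{x^\alpha}{\sqrt{\alpha!}},$$
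where $\alpha$ runs over all multi-indices and the $\zeta_{i,\alpha}$ are independent standard normal variables. The following statements are overwhelmingly likely to hold together.

- Every $f_i''(0)$ has an eigenvalue below $-0.49$.
- Every convex combination of the $f_i$ has exactly one critical point, and its Hessian there is at least $0.16\,I$.
- For all real $t_2,\dots,t_k$, every Kuhn–Tucker point of the problem $\min\{f_1:f_i\leqslant t_i,\ i\geqslant2\}$ is a global solution.
- No continuous change of coordinates and no Riemannian metric makes all the $f_i$ convex.

**Example 4.2.** Let $Y$ be the space of symmetric $d\times d$ matrices with the trace inner product. Let $Q$ be the positive semidefinite cone and $e=I$, and take the $V_i$ as coordinates in an orthonormal basis. Then $\Lambda$ consists of the positive semidefinite matrices of trace one, so $r(\Lambda)=1$ and $w(\Lambda)\leqslant C\sqrt d$. By Theorem 3.1(2), $F$ is overwhelmingly likely to be $Q$-invex when $\mu>1$ and $d\leqslant cn$.

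The diagonal of $F$ is a map of the form (1.6) with $d$ components, and it is invex whenever $F$ is $Q$-invex. So Theorem 3.1(1) applies too. For $d\to\infty$ with $d=o(n)$, the threshold for $Q$-invexity is again exactly $\mu=1$.

## 5. Other numbers of components

The intermediate regime was obtained for $Cn\leqslant k\leqslant e^{cn}$. Apart from the constants, neither end of this range can be improved.

**Theorem 5.1.** *Let $Q=R^k_+$.*

1. *If $k<n/2+2$, then almost surely (1.3) and (1.4) are equivalent at every point. Hence, for $\mu>1$, it is overwhelmingly likely that $F$ has a $C^\infty$ kernel.*
2. *For each $\mu>0$ there is $C$ such that, for $k\geqslant e^{Cn}$, it is overwhelmingly likely that $F$ is not invex.*

PROOF: 1. The $k\times n$ matrices of rank at most $k-2$ form a finite union of manifolds of codimension at least $2(n-k+2)\geqslant n+1$. Fix a compact piece $\Sigma$ of one of them and an open ball in $X$. The set of $x$ in the ball with $\operatorname{dist}(F'(x),\Sigma)\leqslant\varepsilon$ has expected volume $O(\varepsilon^{n+1})$. If $F'$ meets $\Sigma$ in the ball, this volume is at least a positive multiple of $\varepsilon^n$ for small $\varepsilon$. By Fatou's lemma, that event has probability zero.

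Thus, almost surely, $F'(x)^T$ has a null space of dimension at most one for all $x$. Every matrix multiplier then has the form $S_i=y_iS$ with $y\in\Lambda$ and $L_y'(x)=0$. So $\sum\operatorname{tr}(S_if_i'')=\operatorname{tr}(SL_y'')$. Lemma 2.1 and Theorem 3.1 give the assertions.

2. Write $V_i(x)=V_i(0)K(\|x\|^2/2)/K(0)+\widehat V_i(x)$, where $\widehat V_i$ is independent of $V_i(0)$. By Lemma 2.2, there is a constant $M$ such that $|\widehat V_i|\leqslant M$ on the unit ball with probability at least $1/2$. If also
$$V_i(0)\big(1-K(1/2)/K(0)\big)>M+\mu/2,$$
then $f_i(0)>\max_{\|x\|=1}f_i(x)$. In that case $f_i$ has a local maximiser which is not a global minimiser, so it is not invex. These events are independent for different $i$, and each has probability at least $e^{-C'n}$. Take $C=C'+1$. ∎

We have not located the threshold for smooth kernels when $k/n$ tends to a finite limit greater than $1/2$.

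**Remark 5.1.** For a single function, the exponential growth rates of the expected numbers of critical points and of local minima are due to Fyodorov [7] and Fyodorov and Williams [9]; see [2] for rigorous and more general versions. For $\mu>1$, the spectrum of the Hessian at the minimiser was predicted in [8]. Xu and Zeng [19] established it, together with the triviality of the landscape. The value of the gap in (3.1), for one fixed $y$, is thus not new.

The idea of controlling approximate critical points is taken from the work of Huang and Sellke [11] on spherical spin glasses. Lemma 2.3 is a Euclidean counterpart of their strong trivialisation. For trivialisation in empirical risk minimisation, see [13].

**Remark 5.2.** Below the trivialisation threshold, Huang and Sellke [11] construct many approximate critical points in their models. Ben Arous and Kivimae [3] relate the threshold to replica symmetry breaking in models of the present type. Neither property contradicts invexity by itself, since invexity concerns exact critical points.

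Theorem 3.1(1) produces a Lagrangian with an exact critical point whose Hessian has a negative eigenvalue, for every admissible $K$ and every $\mu<1$. The link with expected counts is (2.7). The expected number of local minima of $g_m$ is $m^{-n}Z_n(m)$. Hence (2.7) bounds $n/m-\mathbb E\operatorname{tr}(g_m''(x_*)^{-1})$ from below by the rate at which the logarithm of that number decreases in $m$. The proof of Theorem 3.1(1) turns this deficit into a failure of (1.2).
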